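\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{exl}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\hF}{\widehat F}
\newcommand{\hI}{\widehat I}
\newcommand{\hl}{\widehat\ell}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\begin{frontmatter}

\title{Curvature and the existence of optimal pairs without convexity for the controlled geodesic equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the Cesari property can be dropped for the controlled geodesic equation on a complete Riemannian manifold. The running cost is an autonomous, lower semicontinuous, superlinear function of the control, invariant under parallel translation, and the initial states range over a bounded set. All feasible problems of this kind have optimal pairs if and only if the manifold is flat, or has nonpositive sectional curvature and a universal cover that is irreducible and not a symmetric space of higher rank. For costs that depend only on the length of the control, we decide existence for each individual cost. In nonpositive curvature no convexity is needed. If one sectional curvature is positive, the cost must be convex beyond its largest minimum point; otherwise optimal pairs fail to exist for an open set of feasible boundary data. In particular, the minimum-fuel problem with on--off thrust is solvable for all feasible data exactly on manifolds of nonpositive curvature.
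\end{abstract}

\end{frontmatter}

\section{Introduction}

Throughout, $(M,g)$ is a smooth, connected and complete Riemannian manifold of dimension $n\geq2$, and $\nabla_t$ is covariant differentiation along a curve. For $T>0$, consider the fully actuated mechanical system
\begin{equation}\label{se}
\nabla_t\dot y(t)=u(t)\in T_{y(t)}M,\quad a.e.\;t\in[0,T].
\end{equation}
Its state $\dot y(t)\in TM$ records both position and velocity. Given $S\subseteq TM\times TM$, we impose
\begin{equation}\label{cons}
\partial y\triangleq(\dot y(0),\dot y(T))\in S.
\end{equation}
Let $F:TM\to[0,+\infty]$ and $h:TM\times TM\to\R$. Constraints on the control are expressed by the value $+\infty$ of $F$. We call $(u(\cdot),y(\cdot))$ a \emph{pair} if $\dot y(\cdot)$ is absolutely continuous and (\ref{se}) holds. The set $\mathcal P_{ad}$ of \emph{admissible} pairs consists of those which satisfy (\ref{cons}) and have finite cost
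\[
J(u(\cdot),y(\cdot))\triangleq\int_0^TF(u(t))\,dt+h(\partial y).
\]
We study the following problem, whose solutions are called \emph{optimal pairs}.
\begin{description}
\item[(P)] Minimize $J$ over $\mathcal P_{ad}$.
\end{description}

In Euclidean spaces there are two classical routes to existence. The first applies to general systems and rests on a convexity condition, the Cesari property \cite{Ces}. The second, due to Neustadt \cite{Neu}, needs no convexity but requires the system to be linear in the state; see \cite[Chapter 16]{Ces} and \cite{CC,BP} for extensions. Deng and Zhang \cite{DZ} carried the first route over to Riemannian manifolds. They compare the sets of costs and velocities at nearby points by parallel translation, and so obtain a Cesari-type property. More recently, Coron, Deng and Zhang \cite{CDZ} treated nonconvex problems in $\R^n$ with free terminal state under a Palais--Smale type condition.

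Two questions arise from \cite{DZ}. Does the second route survive on a curved space? And can the curvature, which does not appear in the hypotheses of \cite{DZ}, decide whether optimal pairs exist? Parallel translation suggests how to make these questions precise: the Riemannian counterpart of a state-independent cost is a cost invariant under parallel translation. The main examples are the \emph{isotropic} costs $F(X)=\ell(|X|)$. For the first order system $\dot y=u$, an isotropic problem reduces to motion along one geodesic, and curvature plays no role. The next case is (\ref{se}). It includes Riemannian cubics \cite{NHP} and minimum-fuel problems, and for $M=\R^n$ it is covered by Neustadt's theory.

We answer both questions for (\ref{se}) with lower semicontinuous, superlinear, parallel costs. Theorem \ref{t1} identifies all manifolds on which every such problem is solvable. They are the flat manifolds and the nonpositively curved manifolds with transitive holonomy. Theorem \ref{t2} gives a necessary and sufficient condition for each isotropic cost on each manifold. Convexity is superfluous in nonpositive curvature. As soon as one plane has positive curvature it is necessary, except on the ball whose radius is the largest minimum point of $\ell$. In both theorems, failure of existence occurs on an open set of boundary data. External forces, other state-dependent costs and further pointwise state constraints are not considered.

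The closest earlier work concerns singular arcs. For minimum-fuel problems in Euclidean space with a potential, the primer vector and the second order arcs of intermediate thrust go back to Lawden \cite{Law} and Robbins \cite{Rob}; see Chen, Caillau and Chitour \cite{CCC}. Our inequality $B>0$ below is a Riemannian form of the strict generalized Legendre condition found there. Agrachev, Beschastnyi and Motta \cite{ABM} give sufficient optimality conditions for singular extremals with $L^1$ cost. That extremals near a second order singular arc can merge with it is the Fuller phenomenon, studied in depth by Zelikin and Borisov \cite{ZB}. The adjoint equation (\ref{adj}) appears in \cite{NHP,Noa}. To our knowledge, the characterizations of existence by curvature and holonomy are new.

The proofs have three main ingredients. First, in nonpositive curvature the length of an adjoint field is convex. After a small perturbation of the cost, this yields a minimizing sequence whose controls converge pointwise. Second, a single positively curved plane, or nontransitive holonomy on a nonflat manifold, produces a singular arc with $B>0$. No bound on the curvature or its derivatives is required. Third, short pieces of such an arc are the unique global minimizers of the convexified problem, and all minimizers with nearby boundary data contain a singular arc. Here we use a transformation in the spirit of Goh \cite{Goh}, and an energy estimate of the kind used by Bernis \cite{Ber} to prove compactness of supports.

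Section \ref{mre} contains the statements and two examples. All proofs are in Section \ref{pm}.

\section{Statement of the main results}\label{mre}

\subsection{Notations and main assumptions}

For nearby $x,y\in M$, let $L_{xy}:T_xM\to T_yM$ be parallel translation along the shortest geodesic. A prime on a field along a curve means $\nabla_t$. We write $R(X,Y,Z,W)=\la R(X,Y)Z,W\ra$, with the sign for which $R(X,Y,Y,X)$ is the sectional curvature of an orthonormal pair $X,Y$. Let $G$ be the closure in $O(T_xM)$ of the holonomy group at $x$. We say that $M$ has \emph{transitive holonomy} if $G$ is transitive on the unit sphere of $T_xM$. This does not depend on $x$.

A function on $TM$, or on $TM$ minus the zero section, is \emph{parallel} if it is invariant under parallel translation along every piecewise $C^1$ curve. Our assumptions are the following.
\begin{description}
\item[(A1)] $F:TM\to[0,+\infty]$ is lower semicontinuous, $F\not\equiv+\infty$, and $F(X)/|X|\to+\infty$ as $|X|\to\infty$.
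\item[(A2)] $F$ is parallel.
\item[(A3)] $S$ is closed and its projection to the first factor is relatively compact in $TM$. The function $h$ is lower semicontinuous and bounded below.
\end{description}
Under (A2), the epigraphs $\mathcal E(x)$ of $F|_{T_xM}$ satisfy $L_{yx}\mathcal E(y)=\mathcal E(x)$. The Cesari-type identity of \cite{DZ},
\[
\bigcap_{\delta>0}\mathrm{cl\,co}\bigcup_{\mathrm{dist}(y,x)<\delta}L_{yx}\mathcal E(y)=\mathcal E(x)\qquad(\delta\hbox{ small}),
\]
therefore says exactly that $F$ is convex on each tangent space. We do not assume this.

We shall consider two mutually exclusive properties of $F$.
\begin{description}
\item[(E)] For all $T>0$ and all $S,h$ satisfying (A3), Problem (P) has an optimal pair whenever $\mathcal P_{ad}\neq\emptyset$.
\item[(N)] For every sufficiently small $T>0$ there is a nonempty open set $\mathcal O\subset TM\times TM$ such that, for each $b\in\mathcal O$, Problem (P) with $S=\{b\}$ and $h=0$ has admissible pairs but no optimal pair.
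\end{description}

\subsection{Main results}

\begin{thm}\label{t1}
The following statements are equivalent.
\begin{description}
\item[(i)] Every $F$ satisfying (A1) and (A2) has property (E).
\item[(ii)] Either $M$ is flat, or $M$ has nonpositive sectional curvature and transitive holonomy.
\end{description}
If (ii) fails, then some $F$ satisfying (A1) and (A2) has property (N). It can be chosen as the minimum of two smooth parallel functions that are uniformly convex on each tangent space.
\end{thm}

For isotropic costs the question can be settled one cost at a time.

\begin{thm}\label{t2}
Let $F(X)=\ell(|X|)$ satisfy (A1), and let $r_*$ be the largest minimum point of $\ell:[0,\infty)\to[0,+\infty]$.
\begin{description}
\item[(i)] If $M$ has nonpositive sectional curvature, then $F$ has property (E). The optimal pair can be chosen so that, for some $\tau\in[0,T]$, the function $|u(\cdot)|$ is nonincreasing on $(0,\tau)$ and nondecreasing on $(\tau,T)$.
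\item[(ii)] Suppose that some tangent plane of $M$ has positive sectional curvature. Then $F$ has property (E) if $\ell$ is convex on $[r_*,\infty)$, and property (N) otherwise.
\end{description}
\end{thm}

The holonomy condition is easy to check by means of the next statement, which is a consequence of the theorems of de Rham and Berger--Simons.

\begin{pro}\label{hol}
A nonflat $M$ has transitive holonomy if and only if its universal cover is irreducible and is not a symmetric space of rank at least two.
\end{pro}

\begin{rem}
Thus Theorem \ref{t1}(i) holds on $\R^n$ and on every negatively curved manifold. It fails on $\mathbb H^2\times\R$ and on $SL(3,\R)/SO(3)$, although all isotropic costs have property (E) there. By the rank rigidity theorem \cite{Bal,BS}, a closed manifold satisfies Theorem \ref{t1}(i) if and only if it is flat, or nonpositively curved of rank one.
\end{rem}

The two examples in \cite{DZ} are set on the hyperbolic space $\mathbb H^3$ and on the sphere $S^2$. Without convexity, these spaces behave in opposite ways.

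\begin{exl}\label{ex1}
Let $\ell(0)=0$, $\ell(1)=1$, and $\ell=+\infty$ elsewhere. This models a steerable engine which is either off or at full thrust, the cost being the fuel consumed. On $\mathbb H^3$, and on every manifold of nonpositive curvature, Theorem \ref{t2}(i) shows that each feasible transfer can be made optimally by a burn, a coast and a second burn. Some of these arcs may be absent.
\end{exl}

\begin{exl}\label{ex2}
For the same $\ell$ we have $r_*=0$, and $\ell$ is not convex. Hence (N) holds on every other complete manifold. By the Cartan--Hadamard theorem, this includes every $M$ whose universal cover is not diffeomorphic to $\R^n$. One instance is the attitude control of a rigid body with any inertia tensor, the torque being measured in the norm dual to the kinetic energy metric on $SO(3)$.

On the unit sphere $S^2$ the obstruction is explicit. Let $\bar y$ run along the circle of latitude $45^\circ$ with constant speed $\sigma\in(0,1)$, and let $p$ be the unit normal pointing to the nearer pole. Then $\bar u=\sigma^2p$ and $p'=-\dot{\bar y}$. So $p$ solves (\ref{adj}), and the quantity (\ref{B}) with $N=p$ is $B=4\sigma^2>0$. The proof of Theorem \ref{t2} shows that there is no optimal pair for any boundary data close to those of a short arc of $\bar y$.
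\end{exl}

\section{Proof of the main results}\label{pm}

Let $\hF$ be the lower semicontinuous convex envelope of $F$ on each tangent space. It again satisfies (A1) and (A2). Put
\[
I(y)=\int_0^TF(u)\,dt,\qquad \hI(y)=\int_0^T\hF(u)\,dt,\qquad \mathcal V(b)=\inf\{\hI(y)\mid\partial y=b\}.
\]
We call $y$ a \emph{relaxed minimizer} if $\hI(y)=\mathcal V(\partial y)<\infty$. Fields along a curve are identified with $\R^n$-valued functions by a parallel orthonormal frame. By (A2), $F$ and $\hF$ then become fixed functions on $\R^n$.

We use two classical facts. By (A1), each $X$ with $\hF(X)<\infty$ is a convex combination $\sum_{i=0}^n\theta_iX_i$ with $\hF(X)=\sum_i\theta_iF(X_i)$, and the decomposition can be chosen measurably \cite[Chapter IX]{ET}. Consequently, if $\Lambda$ is a bounded interval and $\int_\Lambda\hF(w)\,dt<\infty$, there is $\tilde w\in L^1(\Lambda;\R^n)$ with
\begin{equation}\label{lya}
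\int_\Lambda\big(\tilde w,\,t\tilde w,\,F(\tilde w)\big)dt=\int_\Lambda\big(w,\,tw,\,\hF(w)\big)dt.
\end{equation}
This follows from Lyapunov's theorem \cite[Chapter 16]{Ces}, applied on each of countably many sets where the $X_i$ and $F(X_i)$ are bounded.

The first three lemmas adapt standard tools to our setting. The first is the compactness argument of \cite{DZ}.

\begin{lem}\label{cpt}
Let $(u_k,y_k)$ be pairs with $\{\dot y_k(0)\}$ relatively compact and $\{\hI(y_k)\}$ bounded. Then there is a pair $(u,y)$ such that, along a subsequence, $\dot y_k\to\dot y$ uniformly and $L_{y_ky}u_k\to u$ weakly in $L^1$. Moreover, $\hI(y)\leq\liminf\hI(y_k)$ along this subsequence.
\end{lem}

\begin{proof}
By (A1), the functions $|u_k|$ are equi-integrable. Since $|\dot y_k(t)|\leq|\dot y_k(0)|+\int_0^T|u_k|\,dt$ and $M$ is complete, the curves $\dot y_k$ stay in a compact subset of $TM$ and are equicontinuous. Take a uniformly convergent subsequence. In local coordinates, with Christoffel symbols $\Gamma$, the functions $\ddot y_k=u_k-\Gamma(\dot y_k,\dot y_k)$ are equi-integrable, so they converge weakly to $\ddot y$. As $L_{y_ky}$ tends uniformly to the identity, $L_{y_ky}u_k\to u$ weakly. Finally, $\hF(u_k)=\hF(L_{y_ky}u_k)$, and $\hF$ is convex and lower semicontinuous.
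\end{proof}

Fix a pair $(\bar u,\bar y)$ and write $v=\dot{\bar y}$. For $z\in TM$ and an integrable field $w$ along $\bar y$, solve
\[
\nabla_t\dot y=L_{\bar y(t)y(t)}w(t),\qquad\dot y(0)=z,
\]
and set $\Phi(z,w)=\dot y(T)$. By (A2), $I(y)=\int_0^TF(w)\,dt$, and likewise for $\hI$. This system is affine in $w$, and smooth in the state while $y(t)$ is near $\bar y(t)$. Hence $\Phi$ is $C^1$ on a neighborhood of $(v(0),\bar u)$ in $TM\times L^1$. Moreover, if $(z,w)$ is in this neighborhood and $w_k\to w$ weakly in $L^1$, then $\Phi(z,w_k)$ is defined for large $k$ and tends to $\Phi(z,w)$.

The covariant derivative of $x\mapsto L_{\bar y(t)x}X$ vanishes at $x=\bar y(t)$. So the derivative of $\Phi$ in $w$ at $(v(0),\bar u)$ is $D\Phi\,\eta=(\xi(T),\xi'(T))$, where
\[
\xi''+R(\xi,v)v=\eta,\qquad\xi(0)=\xi'(0)=0.
\]
An \emph{adjoint field} along $\bar y$ is a solution of
\begin{equation}\label{adj}
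p''+R(p,v)v=0.
\end{equation}
It satisfies $\la p(T),\xi'(T)\ra-\la p'(T),\xi(T)\ra=\int_0^T\la p,\eta\ra dt$. A nonzero adjoint field has only simple zeros, hence finitely many. Therefore
\begin{equation}\label{onto}
D\Phi\hbox{ is surjective on }L^\infty(\Omega;\R^n)\hbox{ for each }\Omega\subset[0,T]\hbox{ of positive measure.}
\end{equation}

\begin{lem}\label{pmp}
If $\bar y$ is a relaxed minimizer, there are $\lambda\geq0$ and an adjoint field $p$, not both zero, such that for a.e. $t$ the vector $\bar u(t)$ maximizes $\la p(t),X\ra-\lambda\hF(X)$ over $\{\hF<\infty\}$.
\end{lem}

\begin{proof}
Consider the convex set of all points
\[
\Big(\int_0^T\hF(w)\,dt-\hI(\bar y)+s,\;D\Phi(w-\bar u)\Big)\in\R\times\R^{2n},
\]
where $s\geq0$ and $w$ has finite cost. Suppose that $0$ is an interior point. Then there are $w_0,\dots,w_{2n}$ of cost less than $\hI(\bar y)$ such that $0$ is interior to the convex hull of the $D\Phi(w_j-\bar u)$. For small $\epsilon>0$, Brouwer's theorem gives a convex combination $w$ of the $w_j$ with $\Phi(v(0),\bar u+\epsilon(w-\bar u))=v(T)$. By convexity this contradicts minimality. So the set has a supporting hyperplane at $0$. This gives the maximum condition in integrated form, and the pointwise form follows by localizing in $t$.
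\end{proof}

\begin{lem}\label{rel}
Suppose that $\hI(\bar y)<\infty$, and that $\bar u(t)$ is interior to $\{\hF<\infty\}$ for $t$ in a set of positive measure. Then:
\begin{description}
\item[(a)] $\limsup_{b\to\partial\bar y}\mathcal V(b)\leq\hI(\bar y)$;
\item[(b)] for each $\epsilon>0$ there is a pair with $\partial y=\partial\bar y$ and $I(y)<\hI(\bar y)+\epsilon$.
\end{description}
\end{lem}

\begin{proof}
Choose a set $\Omega$ of positive measure on which $\bar u$ stays in a compact subset of the interior of $\{\hF<\infty\}$. By (\ref{onto}), $D\Phi$ is an isomorphism on some $2n$-dimensional space $\mathcal X\subset L^\infty(\Omega;\R^n)$. The cost $\int_0^T\hF(w)\,dt$ is continuous on $\bar u+\mathcal X$ near $\bar u$. So (a) follows from the implicit function theorem.

For (b) we use the chattering construction of \cite{Gam}. Take a small simplex in $\bar u+\mathcal X$ with $\bar u$ in its interior, near which $\Phi(v(0),\cdot)$ is a diffeomorphism, and whose vertices $w_0,\dots,w_{2n}$ satisfy $\int_0^T\hF(w_j)\,dt<\hI(\bar y)+\epsilon$. Applying (\ref{lya}) on the intervals of finer and finer partitions, we obtain $w_j^k$ such that the primitives of $(w_j^k,F(w_j^k))$ tend uniformly to those of $(w_j,\hF(w_j))$.

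Let $s=(s_0,\dots,s_{2n})$ be barycentric coordinates. Divide $[0,T]$ into $\nu$ equal intervals, and each of them into consecutive pieces in the proportions $s_j$. Let $w^{s,\nu}$ equal $w_j^{k(\nu)}$ on the $j$th pieces. The map $s\mapsto w^{s,\nu}$ is continuous into $L^1$. If $k(\nu)$ grows fast enough, the primitives of $(w^{s,\nu},F(w^{s,\nu}))$ tend to those of $\sum_js_j(w_j,\hF(w_j))$, uniformly in $s$ and $t$. By (A1) the $w^{s,\nu}$ are equi-integrable. The weak continuity of $\Phi$ thus gives $\Phi(v(0),w^{s,\nu})\to\Phi(v(0),\sum_js_jw_j)$ uniformly in $s$. For large $\nu$, the Brouwer degree yields $s$ with $\Phi(v(0),w^{s,\nu})=v(T)$, and the corresponding cost is less than $\hI(\bar y)+\epsilon$.
\end{proof}

By Lemma \ref{cpt} and (A3), Problem (P) with $\hF$ in place of $F$ has an optimal pair whenever $\mathcal P_{ad}\neq\emptyset$. Since $I\geq\hI$, property (E) follows once we show:
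\begin{equation}\label{goal}
\hbox{if }\mathcal V(b)<\infty,\hbox{ there is a pair with }\partial y=b\hbox{ and }I(y)=\mathcal V(b).
\end{equation}

In the isotropic case $\hF(X)=\hl(|X|)$, where $\hl$ is the convex envelope of the even extension of $\ell$. The decomposition recalled before (\ref{lya}) shows that $\hl=\ell(r_*)$ on $[0,r_*]$, that $\hl>\ell(r_*)$ on $(r_*,\infty)$, and that
\begin{equation}\label{aff}
\hbox{if }r>r_*\hbox{ and }\hl(r)<\ell(r),\hbox{ then }\hl\hbox{ is finite and affine near }r.
\end{equation}

\medskip
\noindent\textbf{Proof of the existence assertions in Theorem \ref{t2}.} We prove (\ref{goal}) in three steps. By Lemma \ref{cpt} there is a relaxed minimizer $\bar y$ with $\partial\bar y=b$.

\medskip
{\it Step 1.} Suppose that $\mathcal V(b)=T\ell(r_*)$. Then $|\bar u|\leq r_*$ a.e. If equality holds a.e., take $y=\bar y$. Otherwise apply Lemma \ref{rel}(b) to the cost which is $0$ on $\{|X|=r_*\}$ and $+\infty$ elsewhere. In both cases we obtain a pair with $\partial y=b$ and $|u|=r_*$ a.e., as required.

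From now on, let $\mathcal V(b)>T\ell(r_*)$. The field $p$ in Lemma \ref{pmp} is then nonzero, since otherwise $\bar u(t)$ would minimize $\hF$ for a.e. $t$. The maximum condition gives $|\bar u|\geq r_*$ a.e. If $\ell$ is convex on $[r_*,\infty)$, then $\ell=\hl$ there, so $I(\bar y)=\mathcal V(b)$. This proves the existence assertion in (ii).

\medskip
{\it Step 2.} Assume that the curvature is nonpositive. For $\epsilon\in(0,1)$, minimize
\[
\hI(y)+\epsilon\int_0^Tt(T-t)\,(|u|-r_*)^+dt
\]
subject to $\partial y=b$. The added integrand is nonnegative, parallel, convex and Lipschitz in $u$, so the proofs of Lemmas \ref{cpt} and \ref{pmp} apply. We obtain a minimizer $y_\epsilon$ and multipliers $(\lambda_\epsilon,p_\epsilon)$ with $\lambda_\epsilon\in\{0,1\}$. Comparison with $\bar y$ gives $\hI(y_\epsilon)\leq\mathcal V(b)+C\epsilon$. As in Step 1, $p_\epsilon\neq0$. Hence $u_\epsilon=r_\epsilon p_\epsilon/|p_\epsilon|$ a.e., where $r_\epsilon(t)$ maximizes
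\[
\sigma(t)r-\lambda_\epsilon\hl(r),\qquad\sigma(t)=|p_\epsilon(t)|-\lambda_\epsilon\epsilon\,t(T-t),
\]
over all $r\geq r_*$ with $\hl(r)<\infty$.

The function $|p_\epsilon|$ is convex. Indeed, its zeros are minimum points, and elsewhere
\[
|p_\epsilon|''\geq-R(p_\epsilon,\dot y_\epsilon,\dot y_\epsilon,p_\epsilon)/|p_\epsilon|\geq0.
\]
If $\lambda_\epsilon=1$, then $\sigma$ is strictly convex and takes each value at most twice. The maximizer is nondecreasing in $\sigma$, and is unique except for countably many values of $\sigma$. If $\lambda_\epsilon=0$, the unique maximizer is a.e. the right endpoint of $\{\hl<\infty\}$. In either case, after a change on a null set, $r_\epsilon$ is first nonincreasing and then nondecreasing. Also, $r_\epsilon(t)$ is the unique maximizer for a.e. $t$. By (\ref{aff}) this forces $\ell(r_\epsilon)=\hl(r_\epsilon)$ a.e., so
\[
I(y_\epsilon)\leq\mathcal V(b)+C\epsilon.
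\]

{\it Step 3.} Rescale $p_\epsilon$ so that $|p_\epsilon(0)|+|p_\epsilon'(0)|=1$. By Lemma \ref{cpt}, along a sequence $\epsilon\to0$ the pairs converge to a pair $(u,y)$ with $\partial y=b$. We may assume that $p_\epsilon$ converges uniformly to a nonzero adjoint field $p$ along $y$. By Helly's theorem, we may also assume that $r_\epsilon$ converges a.e. to a function $r$ which is first nonincreasing and then nondecreasing. It is finite a.e. by Fatou's lemma. Now $L_{y_\epsilon y}u_\epsilon$ tends to $rp/|p|$ a.e. and to $u$ weakly, so $|u|=r$ a.e. Lower semicontinuity of $\ell$ and Fatou's lemma give $I(y)\leq\mathcal V(b)$. This proves (i). \hfill$\Box$

\medskip
We turn to nonexistence. Let $\varphi$ be a smooth parallel function on $TM$ minus the zero section, and let $N=N(p)$ be its gradient along the fibers. The map $N$ commutes with parallel translation. Each $R(X,Y)$ belongs to the holonomy algebra \cite{KN}, so $\la R(X,Y)p,N\ra=0$. Use the symmetries of $R$, and differentiate this identity along parallel fields and along the fibers. With $N'=DN(p)q$, we get
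\begin{equation}\label{RN}
R(p,N)=0,\qquad(\nabla_ZR)(p,N)=0,\qquad R(q,N)+R(p,N')=0.
\end{equation}

Fix $\vartheta\in\{0,1\}$ and consider the following system with scalar control $\mu$:
\begin{equation}\label{ext}
\dot y=v,\qquad v'=\vartheta p+\mu N(p),\qquad p'=q,\qquad q'=-R(p,v)v.
\end{equation}
Along its solutions, the function $\phi(t)=\varphi(p(t))$ satisfies
\begin{align*}
\phi'&=\la N,q\ra,\qquad\phi''=\la N',q\ra-R(p,v,v,N),\\
\phi'''&=D^3\varphi(q,q,q)-3R(p,v,v,N')-R(q,v,v,N)-(\nabla_vR)(p,v,v,N).
\end{align*}
The terms containing $v'$ have dropped out of $\phi'''$ by (\ref{RN}). One more differentiation gives
\begin{equation}\label{AB}
\phi^{(4)}=A-\mu B,
\end{equation}
where $A$ and $B$ are smooth functions of $(v,p,q)$, and
\begin{align}
B&=3R(p,v,N,N')+R(q,N,v,N)+(\nabla_NR)(p,v,v,N)\nonumber\\
&=4R(N,v,p,N')+(\nabla_NR)(N,v,v,p).\label{B}
\end{align}
The last equality uses (\ref{RN}) and the relation $R(p,v)N=R(N,v)p$, which follows from (\ref{RN}) and the first Bianchi identity.

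\begin{pro}\label{non}
Let $F$ satisfy (A1) and (A2). Let $(\bar y,\bar v,\bar p,\bar q,\bar\mu)$ be a smooth solution of (\ref{ext}) on $[0,T_0]$ along which $\varphi(\bar p)=0$ and $B>0$. Put $\bar u=\bar v'$, and assume the following for $t\in[0,T_0]$.
\begin{description}
\item[(B1)] There are constants $\mu_-<\bar\mu(t)<\mu_+$ with the following property. For $p$ near $\bar p([0,T_0])$, each maximizer of $\la p,X\ra-\hF(X)$ has the form $\vartheta p+\mu N(p)$, where $\mu\geq\mu_+$ if $\varphi(p)>0$, and $\mu\leq\mu_-$ if $\varphi(p)<0$.
\item[(B2)] On its fiber, $\hF$ is finite and $C^1$ near $\bar u(t)$, with gradient $\bar p(t)$ at $\bar u(t)$. Moreover, $F(\bar u(t))>\hF(\bar u(t))$.
\item[(B3)] The excess $E(t,X)=\hF(X)-\hF(\bar u(t))-\la\bar p(t),X-\bar u(t)\ra$ satisfies, for a constant $C$ and all $X$,
\[
|N(\bar p(t))\wedge(X-\bar u(t))|^2\leq C(1+|X|)E(t,X).
\]
\end{description}
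Then $F$ has property (N).
\end{pro}

The proof needs one more lemma.

\begin{lem}\label{core}
For $T,\delta>0$ there is $\epsilon>0$ with the following property. If $\phi\in W^{4,\infty}(0,T)$ satisfies $|\phi|\leq\epsilon$, $|\phi'|\leq1$ and $\phi\,\phi^{(4)}\leq-\delta|\phi|$ a.e., then $\phi=0$ on $[T/3,2T/3]$.
\end{lem}

\begin{proof}
For $j\geq0$ put $t_j=(1-2^{-j})T/3$, $\Lambda_j=[t_j,T-t_j]$ and $m_j=\int_{\Lambda_j}|\phi|\,dt$. Take a cutoff $\theta$ supported in the interior of $\Lambda_j$, equal to $1$ on $\Lambda_{j+1}$, with $|\theta^{(i)}|\leq C2^{ij}$ for $i\leq4$. Then $\chi=\theta^4$ satisfies $|\chi''|\leq C4^j\theta^2$. Integration by parts gives
\[
-\delta m_{j+1}\geq\int\chi\phi\phi^{(4)}dt=\int\Big(\chi\phi''^2+2\chi''\phi\phi''-\tfrac12\chi^{(4)}\phi^2\Big)dt\geq-C16^j\int_{\Lambda_j}\phi^2dt.
\]
If $\epsilon\leq T/6$, the bound $|\phi'|\leq1$ implies $\max_{\Lambda_j}\phi^2\leq2m_j$. Hence $m_{j+1}\leq C_116^jm_j^{3/2}$, with $C_1$ depending only on $T$ and $\delta$. For small $\epsilon$ we have $C_1m_0^{1/2}\leq1/256$. Induction then gives $m_j\leq256^{-j}m_0$, which tends to $0$.
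\end{proof}

\noindent\textbf{Proof of Proposition \ref{non}.} Restrict $\bar y$ to $[0,T]$ and put $\bar b=\partial\bar y$. Steps 1 and 2 show that, for small $T$, the curve $\bar y$ is the only relaxed minimizer with data $\bar b$. In these two steps we write $v,p,N$ for $\bar v,\bar p,N(\bar p)$, and all constants are independent of $T$ and of the competitor. Note that $N\neq0$ because $B>0$.

\medskip
{\it Step 1.} Let $\partial y=\bar b$ and $\hI(y)\leq\hI(\bar y)$. By (A1), $\int_0^T|u|\,dt\leq CT$. So $\dot y$ and $v$ both stay within distance $CT$ of $v(0)$ in $TM$. For small $T$ we can write $y=\exp_{\bar y}\xi$, where
\[
|\xi'|\leq CT,\qquad|\xi|\leq CT^2,\qquad\xi=\xi'=0\ \hbox{ at }t=0\hbox{ and }t=T.
\]
Put $w=L_{y\bar y}u$, $E=E(t,w(t))\geq0$ and
\[
D^2=\int_0^T(E+|\xi|^2)\,dt.
\]
Then $D^2\leq CT$, and $|w|\leq C(1+E)$ by (A1).

Consider $\Gamma(s,t)=\exp_{\bar y(t)}(s\xi(t))$ for $s\in[0,1]$, and the fields $V=\partial_t\Gamma$, $W=\nabla_sV$ and $U=\nabla_tV$. Identify the tangent spaces along each geodesic $\Gamma(\cdot,t)$ by parallel translation. Then $\partial_s\Gamma=\xi$, $U|_{s=0}=\bar u$ and $U|_{s=1}=w$. The identities (\ref{RN}) hold for every $s$. Since $V$ is a Jacobi field in $s$,
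\begin{equation}\label{VW}
V=v+O(T),\qquad W=\xi'+O(|\xi|^2).
\end{equation}
Commuting derivatives gives $\nabla_sU=\nabla_tW+R(\xi,V)V$ and $\nabla_sW=R(\xi,V)\xi$. Differentiate once more, and use the Bianchi identity $R(W,V)\xi+R(\xi,W)V=R(\xi,V)W$. For a.e. $t$ we obtain
\begin{equation}\label{U2}
\nabla_s^2U=(\nabla_VR)(\xi,V)\xi+R(\xi,U)\xi+(\nabla_\xi R)(\xi,V)V+4R(\xi,V)W.
\end{equation}
In particular $|\nabla_s^2U|\leq C|\xi|+C|\xi|^2|U|$. Also $\max_s|U|\leq|\bar u|+|w|+\max_s|\nabla_s^2U|$. For small $T$ it follows that
\begin{equation}\label{Ub}
|U|\leq C(1+E),\qquad|\nabla_s^2U|\leq C(|\xi|+TE).
\end{equation}
Taylor's formula in $s$ reads
\begin{equation}\label{tay}
w-\bar u=\xi''+R(\xi,v)v+\int_0^1(1-s)\nabla_s^2U\,ds.
\end{equation}

Introduce the bivectors
\[
\zeta=N\wedge\xi,\qquad\Theta=N\wedge\xi'-N'\wedge\xi.
\]
They vanish at $t=0$, and satisfy $\Theta'=N\wedge\xi''-N''\wedge\xi$ and $\zeta'=\Theta+2N'\wedge\xi$. By (\ref{Ub}), (\ref{tay}) and (B3),
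\[
|\Theta'|\leq C\big((1+|w|)^{1/2}E^{1/2}+|\xi|+TE\big).
\]
Since $\int_0^T(1+|w|)\,dt\leq CT$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{small}
|\Theta(t)|+|\zeta(t)|\leq C\sqrt T\,D,\qquad t\in[0,T].
\end{equation}

{\it Step 2.} We take the inner product of (\ref{U2}) with $p$. Put $a=\la\xi,N\ra/|N|^2$. Then
\[
\xi=aN+O(|\zeta|),\qquad N\wedge(\xi'+aN')=\Theta+O(|\zeta|).
\]
So $\xi'=-aN'+\tilde aN+O(|\Theta|+|\zeta|)$ for some scalar $\tilde a$. By (\ref{RN}), multiples of $N$ in the third argument of $R(\cdot,\cdot,\cdot,p)$ or of $(\nabla R)(\cdot,\cdot,\cdot,p)$ contribute nothing. In particular $\tilde a$ drops out. Set
\[
\omega=|\xi|(|\Theta|+|\zeta|)+T|\xi|^2+TE.
\]
Using (\ref{VW}) and (\ref{Ub}), we find
\begin{align*}
(\nabla_VR)(\xi,V,\xi,p)+R(\xi,U,\xi,p)&=O(\omega),\\
(\nabla_\xi R)(\xi,V,V,p)&=a^2(\nabla_NR)(N,v,v,p)+O(\omega),\\
4R(\xi,V,W,p)&=4a^2R(N,v,p,N')+O(\omega),
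\end{align*}
where the tensors on the right are evaluated at $\bar y(t)$. By (\ref{B}),
\[
\la p,\nabla_s^2U\ra=Ba^2+O(\omega)=B|\xi|^2/|N|^2+O(\omega).
\]
By (\ref{small}), $\int_0^T\omega\,dt\leq CTD^2$. By (\ref{adj}) and the boundary conditions on $\xi$, the integral of $\la p,\xi''+R(\xi,v)v\ra$ is zero. Therefore (\ref{tay}) gives, for some $c>0$,
\[
0\geq\hI(y)-\hI(\bar y)=\int_0^T\big(E+\la p,w-\bar u\ra\big)dt\geq(c-CT)D^2.
\]
For small $T$ we conclude that $D=0$, that is, $y=\bar y$. Fix such a $T$.

\medskip
{\it Step 3.} Let $\mathcal W\subset TM$ be the set of vectors which are interior to $\{\hF<\infty\}$ and satisfy $F>\hF$. It is open, and it contains $\bar u([0,T])$ by (B2). By Lemmas \ref{rel}(a) and \ref{cpt}, relaxed minimizers exist for all $b$ near $\bar b$. We claim that, for $b$ near $\bar b$, each of them satisfies
\begin{equation}\label{claim}
u(t)\in\mathcal W,\quad a.e.\;t\in[T/3,2T/3].
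\end{equation}

Suppose instead that $y_k$ are relaxed minimizers violating (\ref{claim}), with $\partial y_k\to\bar b$. By Lemmas \ref{rel}(a) and \ref{cpt} and Step 2, we may assume that $\dot y_k\to\bar v$ uniformly, $L_{y_k\bar y}u_k\to\bar u$ weakly, and $\hI(y_k)\to\hI(\bar y)$. Take multipliers $(\lambda_k,p_k)$ from Lemma \ref{pmp}, with $\lambda_k+|p_k(0)|+|p_k'(0)|=1$. A subsequence converges to some $(\lambda,p)\neq0$, where $p$ is an adjoint field along $\bar y$. The convergence of $p_k$ and $p_k'$ is uniform.

The integrated maximum condition passes to the limit. So $\bar u$ maximizes $\int_0^T(\la p,w\ra-\lambda\hF(w))\,dt$ among fields $w$ of finite cost. By (B2), $p=\lambda\bar p$, and hence $\lambda>0$. After dividing by $\lambda_k$, we may assume that $\lambda_k=1$ and that $(\dot y_k,p_k,p_k')\to(\bar v,\bar p,\bar q)$ uniformly.

By (B1), for large $k$ the triple $(\dot y_k,p_k,p_k')$ solves (\ref{ext}) with some measurable control $\mu_k$, which is bounded by (A1). Put $\phi_k=\varphi(p_k)$, and let $A_k,B_k$ be the values of $A,B$ along this solution. By (\ref{AB}),
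\[
\phi_k^{(4)}=B_k(A_k/B_k-\mu_k).
\]
Along the reference solution $A=\bar\mu B$, so $A_k/B_k\to\bar\mu$ uniformly. The sign conditions in (B1) now give $\phi_k\phi_k^{(4)}\leq-\delta|\phi_k|$ for large $k$, with a fixed $\delta>0$. Also $\phi_k\to0$ in $C^1$. By Lemma \ref{core}, $\phi_k=0$ on $[T/3,2T/3]$ for large $k$. On this interval $\mu_k=A_k/B_k$ a.e., so $u_k\to\bar u$ uniformly off a null set. Thus $y_k$ satisfies (\ref{claim}) for large $k$, a contradiction.

\medskip
{\it Step 4.} Let $b$ be near $\bar b$. By (\ref{claim}) and Lemma \ref{rel}(b), the infimum of $I$ subject to $\partial y=b$ equals $\mathcal V(b)<\infty$. In particular, admissible pairs exist. An optimal pair would satisfy $\hI(y)\leq I(y)=\mathcal V(b)$. It would thus be a relaxed minimizer with $F(u)=\hF(u)$ a.e., contrary to (\ref{claim}). \hfill$\Box$

\medskip
\noindent\textbf{Proof of the nonexistence assertion in Theorem \ref{t2}.} Suppose that $\ell$ is not convex on $[r_*,\infty)$. Then $\hl(r_0)<\ell(r_0)$ for some $r_0>r_*$. By (\ref{aff}) and lower semicontinuity, there is an interval $[r_0-2\delta,r_0+2\delta]\subset(r_*,\infty)$ on which $\hl<\ell$ and $\hl$ is affine with positive slope. After multiplying $\ell$ by a constant, we may take this slope to be $1$. Choose
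\[
\vartheta=0,\qquad\varphi(p)=\tfrac12(|p|^2-1),\qquad\hbox{so that }N=p,\quad N'=q.
\]

{\it Step 1.} We select a point on a geodesic. By hypothesis and completeness, there are a unit speed geodesic $\gamma:\R\to M$ and a parallel unit field $e\perp\dot\gamma$ such that $\kappa=R(e,\dot\gamma,\dot\gamma,e)$ is positive at $0$. On the set $\{\kappa>0\}$ put $m=\kappa^{-1/4}$. For $\epsilon>0$, the function $m(s)+\epsilon s^2$ attains its minimum over this set at some $s_\epsilon$. At that point,
\[
m\leq m(0),\qquad|m'|=2\epsilon|s_\epsilon|\leq2\sqrt{\epsilon m(0)},\qquad m''\geq-2\epsilon.
\]
Take $\epsilon$ small, and move the origin of the parameter to $s_\epsilon$. Then
\begin{equation}\label{mm}
|mm'|<1\quad\hbox{and}\quad m''+m^{-3}>0\qquad\hbox{at }s=0.
\end{equation}
Replacing $e$ by $-e$ if necessary, we also have $(\nabla_eR)(e,\dot\gamma,\dot\gamma,e)\geq0$ at $s=0$.

\medskip
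{\it Step 2.} We construct initial data for (\ref{ext}). With all quantities evaluated at $0$, put
\[
v=\dot\gamma,\qquad\eta=-\frac{\kappa'}{4\kappa}=\frac{m'}m,\qquad\beta=-\sqrt{\kappa-\eta^2},\qquad\alpha=-\frac\eta\beta.
\]
Here $\kappa-\eta^2=m^{-4}(1-m^2m'^2)>0$. Let $Y$ be the normal Jacobi field with $Y(0)=e$ and $Y'(0)=\eta e$, and let $p(s)=Y(s)+(\alpha+\beta s)\dot\gamma(s)$. This gives a solution of (\ref{ext}) with $\mu=0$. Write $\mathcal R=R(\cdot,\dot\gamma)\dot\gamma$. Differentiating $2\phi=|Y|^2+(\alpha+\beta s)^2-1$ and using $Y''=-\mathcal RY$, we get at $s=0$
\[
\phi'=\eta+\alpha\beta=0,\qquad\phi''=\eta^2-\kappa+\beta^2=0,\qquad\phi'''=-4\kappa\eta-\kappa'=0.
\]
Moreover, by (\ref{mm}),
\begin{align*}
A=\phi^{(4)}&=4|\mathcal Re|^2-\kappa''-6\eta\kappa'-4\eta^2\kappa\\
&\geq4\kappa^2-\kappa''+\frac{5\kappa'^2}{4\kappa}=4\kappa^{5/4}(m''+m^{-3})>0.
\end{align*}
Since $p=e+\alpha v$ and $q=\eta e+\beta v$, formula (\ref{B}) gives
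\[
B=-4\kappa(\beta-\alpha\eta)+\alpha\kappa'+(\nabla_eR)(e,v,v,e)=-4\kappa\beta+(\nabla_eR)(e,v,v,e)>0.
\]
For $\tau,\nu>0$, the substitution $(v,p,q)\mapsto(\tau v,\nu p,\nu\tau q)$ preserves the vanishing of $\phi',\phi'',\phi'''$. It multiplies $A$ by $\nu^2\tau^4$ and $B$ by $\nu^3\tau^2$. So we can arrange in addition that $|p|=1$ and $A/B=r_0$.

\medskip
{\it Step 3.} Solve (\ref{ext}) from these data with the feedback $\bar\mu=A/B$. Do so on an interval $[0,T_0]$ where $B>0$ and $|\bar\mu-r_0|<\delta$. By (\ref{AB}), $\phi^{(4)}=0$, and hence $\phi=0$.

Condition (B2) holds by the choice of $\delta$. For (B1), a maximizer has the form $rp/|p|$, with $r\geq r_0+2\delta$ if $|p|>1$ and $r\leq r_0-2\delta$ if $|p|<1$. For $|p|$ near $1$ we may therefore take $\mu_\pm=r_0\pm\delta$. Finally, convexity of $\hl$ gives $E(t,X)\geq|X|-\la\bar p,X\ra$. Hence
\[
|\bar p\wedge(X-\bar u)|^2=|X|^2-\la\bar p,X\ra^2\leq2|X|E(t,X),
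\]
which is (B3). Proposition \ref{non} gives (N). \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{t1}.} There are three steps.

\medskip
{\it Step 1.} Assume (ii). If $M$ is flat, lift a relaxed minimizer to the universal cover $\R^n$. There the terminal state depends on the control only through $\int_0^Tu\,dt$ and $\int_0^Ttu\,dt$, so (\ref{lya}) gives (\ref{goal}). In the other case, lower semicontinuity and (A2) give $F(PX)\leq F(X)$ for all $P\in G$. As $G$ is a group, equality holds. So $F$ is isotropic, and Theorem \ref{t2}(i) applies.

Now assume that (ii) fails. If some curvature is positive, apply Theorem \ref{t2}(ii) with $\ell(r)=\min\{2r^2,r^2+1\}$. It remains to treat a nonflat $M$ whose holonomy is not transitive.

\medskip
{\it Step 2.} We construct a singular arc. Take a polynomial that is close to $0$ on one $G$-orbit in the unit sphere and close to $1$ on another, and average it over $G$. Extend its restriction to the sphere homogeneously of degree zero, and then by parallel translation. We obtain a smooth parallel function $\psi$ off the zero section. Its fiber gradient $N_\psi(p)$ is orthogonal to $p$. By analyticity, it is nonzero on a dense subset of each fiber.

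Since $M$ is not flat, we can choose $p_0,v_0$ in one tangent space with $N_\psi(p_0)\neq0$ and $R(p_0,v_0,v_0,p_0)\neq0$. On $p_0^\perp$, the affine function
\[
B_0(q)=4R(p_0,v_0,p_0,q)+(\nabla_{p_0}R)(p_0,v_0,v_0,p_0)
\]
is then nonconstant. So there is $q_0\perp p_0$ with $B_0(q_0)>0$ and $\la N_\psi(p_0),q_0\ra\neq0$.

Solve (\ref{ext}) from $(v_0,p_0,q_0)$ with $\vartheta=1$ and $\bar\mu=0$. The solution does not involve $\varphi$; it is a Riemannian cubic with $\bar u=\bar p$. The derivative of $\psi(\bar p(t))$ at $0$ is nonzero. Hence there is a smooth $\chi:\R\to\R$ with $\frac12|\bar p|^2=\chi(\psi(\bar p))$ near $t=0$. As $q_0\perp p_0$, we have $\chi'(\psi(p_0))=0$. Take $\theta\in C_c^\infty(0,\infty)$ equal to $1$ near $|p_0|$, and put
\[
\varphi(p)=\theta(|p|)\big(\tfrac12|p|^2-\chi(\psi(p))\big).
\]
This function is smooth and parallel on $TM$, and $\varphi(\bar p(t))=0$ for small $t$. At $t=0$ we have $N=p_0$, and $N'-q_0$ is a multiple of $N_\psi(p_0)$. By (\ref{RN}) applied to $\psi$, it follows that $B=B_0(q_0)>0$ at $t=0$. Fix $T_0>0$ such that $\varphi(\bar p)=0$ and $B>0$ on $[0,T_0]$.

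\medskip
{\it Step 3.} We construct the cost. Choose $\delta>0$ so that the fiber Hessian of $\delta\varphi$ has norm at most $1/2$. With $*$ denoting convex conjugation on the fibers, set
\[
H_\pm(p)=\tfrac12|p|^2\pm\delta\varphi(p),\qquad F=\min\{H_+^*,H_-^*\}.
\]
The functions $H_\pm^*$ are nonnegative, smooth, parallel and uniformly convex. So $F$ satisfies (A1) and (A2). Moreover $\hF=H^*$, where
\[
H=\max\{H_+,H_-\}=\tfrac12|p|^2+\delta|\varphi(p)|.
\]

The maximizers in (B1) are the subgradients of $H$ at $p$. They have the form $p+\mu N(p)$ with $|\mu|\leq\delta$, and $\mu=\pm\delta$ when $\pm\varphi(p)>0$. So (B1) holds with $\mu_\pm=\pm\delta$.

Since $H$ is uniformly convex, $\hF$ is finite and $C^1$ on each fiber. As $\bar u=\bar p$ is a subgradient of $H$ at $\bar p$, the gradient of $\hF$ at $\bar u$ is $\bar p$. The gradients of $H_\pm$ at $\bar p$ are $\bar p\pm\delta N\neq\bar u$. Hence
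\[
H_\pm^*(\bar u)>\la\bar p,\bar u\ra-H_\pm(\bar p)=\hF(\bar u),
\]
and (B2) holds.

For $Z\perp N(\bar p)$, Taylor's formula gives $H(\bar p+Z)\leq H(\bar p)+\la\bar u,Z\ra+|Z|^2$. Inserting this in $\hF(X)\geq\la\bar p+Z,X\ra-H(\bar p+Z)$, we get
\[
E(t,X)\geq\la Z,X-\bar u\ra-|Z|^2.
\]
Take $Z$ to be half the component of $X-\bar u$ orthogonal to $N(\bar p)$. This gives (B3). By Proposition \ref{non}, $F$ has property (N). \hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{hol}.} The group $G$ contains the holonomy group of the universal cover $\widetilde M$. The Berger--Simons theorem \cite{Sim} states that the latter is transitive on the unit sphere if $\widetilde M$ is irreducible and not symmetric of rank at least two.

If $\widetilde M$ is reducible, let $X_i$ be the components of $X$ along its nonflat de Rham factors \cite{KN}. Deck transformations permute these factors. So $\sum_i|X_i|^4$ descends to a continuous parallel function on $TM$, and it is not constant on unit spheres.

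If $\widetilde M$ is irreducible and symmetric of rank at least two, then $G$ preserves $R$. Hence $\dim\ker R(\cdot,X)X$ is constant on $G$-orbits. This dimension equals the rank for regular unit vectors and is larger for singular ones. In neither of the last two cases is $G$ transitive. \hfill$\Box$

\end{document}
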